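# Concept Attribution Rigidity: Attributable Superposition Must Be Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that attribute changes in language model activations to concepts usually assume that concept contributions add. A natural weakening lets the subspace assigned to each concept vary with the activation. We prove that, in superposition, this weakening amounts to a change of coordinates. Let an arbitrary smooth map send $K$ multidimensional concepts to $\mathbb R^d$. Suppose that the concepts span this space redundantly and irreducibly, and that the coherence of their local change spaces is below a spectral gap. Then the map is a sum of concept contributions in $\mathbb R^{d+1}$, followed by normalization and a locally invertible readout. The sum is unique up to one linear transformation, although $K$ may be exponential in $d$. The spectral threshold is sharp, the conclusion is stable under attribution errors, and a weaker form holds without irreducibility. As a consequence, unlabeled context pairs identify concept contributions under nonlinear, non-injective mixing.

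## 1 Introduction

Large language models (LLMs) are thought to hold many more concepts than they have dimensions (Elhage et al., 2022). Most tools for extracting these concepts model an activation as a sum with one term per concept. Within this model, Concept Attribution Analysis (Anonymous, 2026) assigns each concept a *change space* and shows that pairs of related contexts identify the individual terms.

Additivity is the least secure part of this picture. Derivations from next-token prediction concern the final layer (Jiang et al., 2024; Liu et al., 2026; see Lee et al., 2026), and steering experiments suggest that the direction of a concept depends on the current activation (Raval et al., 2026). One would therefore like a theory of attribution in which change spaces vary from point to point and no sum is postulated.

**Challenges.** Without a sum, concepts interact, and it is unclear what the contribution of one concept to a finite change should mean. Nonlinear identifiability results for paired data assume injective mixing (Locatello et al., 2020; Ahuja et al., 2022), which excludes the regime of interest. Unrestricted nonlinear maps can even make an interpretability analysis uninformative (Sutter et al., 2025).

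**Key insight.** In superposition, many concept configurations produce the same activation. An analyst who sees only the activation must use the same change spaces for all of them. This requirement is empty for an injective map. For a strongly non-injective map it is an overdetermined system of differential equations, and we determine its solutions.

**Contributions.** Sec. 2 defines change spaces for an arbitrary smooth representation $F$. Our main result, Theorem 3.5, gives pointwise conditions on these spaces under which

$$F(z)=g\!\left(\frac{b+\sum_k C_k(z_k)}{\|b+\sum_k C_k(z_k)\|}\right),\tag{1}$$

where the sum lies in $\mathbb R^{d+1}$ and $g$ is a locally defined diffeomorphism. The form of a normalized residual stream thus follows from attributability, with no assumption on architecture, layer or training objective. We also show that the conditions are typical and their threshold sharp (Propositions 3.6 and 3.7), prove stability (Theorem 3.8), treat reducible representations (Theorem 3.9), and deduce identifiability from pairs (Corollary 3.10).

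## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries: Change Spaces of Additive Representations

Anonymous (2026) starts from $f(x)=b+\sum_k A_k\log p_k(x)$, where $p_k(x)$ is the posterior of concept $k$ given context $x$. The change space of concept $k$ is the span of the increments of the $k$-th term. That term may trace a curved set, so its change space can have more dimensions than the concept has degrees of freedom. The increments are identified under three conditions: local directness, conditional richness and support intersection.

### 2.2 Problem Setup: Change Spaces without Additivity

Let $z=(z_1,\dots,z_K)$ range over a convex open set $\Omega\subseteq\mathbb R^n=\prod_k\mathbb R^{n_k}$. For example, $z_k$ may be the posterior log-odds of concept $k$. A representation is any $C^\infty$ map $F:\Omega\to\mathbb R^d$ whose Jacobian $J=[J_1,\dots,J_K]$ has rank $d$. We write $\mathcal Y=F(\Omega)$, $Q$ for the orthogonal projector onto $\ker J$, and $k(i)$ for the concept containing coordinate $i$.

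The *local change space* of concept $k$ at activation $y$ is

$$\mathcal U_k(y)=\operatorname{span}\bigcup_{z:\,F(z)=y}\operatorname{range}J_k(z).\tag{2}$$

It is the smallest subspace, chosen from $y$ alone, that contains every infinitesimal effect of the concept. A linear rule depending only on $y$ can split simultaneous small changes of concepts $k$ and $k'$ into their true parts exactly when $\mathcal U_k(y)\cap\mathcal U_{k'}(y)=\{0\}$.

**Definition 2.1 (Additive lift).** An additive lift of $F$ is a smooth, nowhere zero map $u(z)=b+\sum_kC_k(z_k)\in\mathbb R^{d+1}$ whose normalization $\bar u=u/\|u\|$ satisfies $\ker D\bar u=\ker J$ on $\Omega$.

Equivalently, Eq. (1) holds near every point. Every $F$ is trivially a function of the additive code $z\in\mathbb R^n$. The content of the definition is that $d+1$ dimensions suffice, however large $n$ is.

## 3 Theory: Rigidity of Concept Attribution

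### 3.1 Geometric Intuition for Rigidity

Call $v\in\ker J$ a *silent change*. Along a level set of $F$, the vector $\partial_jF$ stays in a fixed subspace, so

$$D^2F(v,e_j)\in\mathcal U_{k(j)}(y)\qquad\text{for every silent }v.\tag{3}$$

If this held for all $v$, the interaction $\partial_i\partial_jF$ of two concepts would lie in both change spaces and would vanish. In strong superposition most directions are silent, and the argument nearly succeeds. Two kinds of interaction survive. One comes from the readout, and the other is a rescaling shared by all concepts.

**Example 3.1.** Consider the attention average $F(z)=\sum_ke^{z_k}b_k/\sum_ke^{z_k}$. Its change spaces $\mathcal U_k(y)=\mathbb R(b_k-y)$ turn as $y$ moves, and the concepts interact. It has the additive lift $u=\sum_ke^{z_k}(b_k,1)$.

### 3.2 Rigidity Analysis

Fix $z$ and let $P_k$ be the orthogonal projector onto $\mathcal U_k(F(z))$. The *coherence* $\mu$ is the largest inner product between unit vectors from the change spaces of two different concepts. For a $d\times d$ matrix $M$, put

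$$\operatorname{leak}(M)=\sum_k\|(I-P_k)MJ_k\|_F^2,\qquad\mathcal E=\{M:\operatorname{leak}(M)=0\}.$$

The space $\mathcal E$ contains $I$. The *gap* $\gamma$ is the largest number in $[0,1]$ such that

$$\operatorname{leak}(M)\ge\gamma\min_{E\in\mathcal E}\|(M-E)J\|_F^2\qquad\text{for all }M.\tag{4}$$

We impose three conditions at every $z$.

**Assumption 3.2 (Redundancy).** Every $J_k$ is nonzero, and $J$ keeps rank $d$ when any three blocks are deleted.

Thus no direction of activation space is reserved for a few concepts.

**Assumption 3.3 (Irreducibility).** $\mathcal E=\mathbb RI$.

In particular, the change spaces cannot be sorted into two complementary proper subspaces.

**Assumption 3.4 (Spectral gap).** $\gamma>\mu$.

This gives $\mu<1$, so the effects of any two concepts can be told apart. The inner products on $\mathbb R^d$ and on each $\mathbb R^{n_k}$ may be chosen separately at each $z$. All three assumptions are therefore invariant under diffeomorphisms of the activation and of individual concepts.

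**Theorem 3.5 (Attribution rigidity).** *Suppose Assumptions 3.2–3.4 hold.*

*(a) $F$ has an additive lift $u$ on all of $\Omega$. If the level sets of $F$ are connected, then $\bar u=h\circ F$ for a local diffeomorphism $h:\mathcal Y\to\mathbb S^d$.*

*(b) Every additive lift equals $Lu$ for an invertible matrix $L$.*

*(c) Suppose the level sets are connected and each $\dim\mathcal U_k(y)$ is constant. Then the increments of $C_k$ lie in a fixed subspace $\mathcal W_k\subseteq\mathbb R^{d+1}$, which $\Psi(y)=Dh(y)^{-1}(I-h(y)h(y)^\top)$ maps isomorphically onto $\mathcal U_k(y)$ for every $y$.*

*Proof sketch.* We remove from the Hessian the terms that Eq. (1) can produce. Symmetry of second derivatives equates two quadratic expressions in the remainder $X$. One is at least $\gamma\|X\|^2$ and the other is at most $\mu\|X\|^2$, so $X=0$. The surviving terms define a connection on $\mathbb R^{d+1}$. Redundancy makes it flat, and parallel transport produces $u$. See Appendices C.2 and C.3.

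Part (c) says that all the local dictionaries are images of one global dictionary.

**Scope of the assumptions.** Random subspaces satisfy the assumptions with a wide margin.

**Proposition 3.6 (Random change spaces).** *Let $\mathcal U_1,\dots,\mathcal U_K$ be independent, uniformly random $r$-dimensional subspaces of $\mathbb R^d$, with $d\ge2$ and $0<\eta<1/2$. Put $t=11Kr^2/d^2+\log_2(d^2/\eta)$. With probability at least $1-2\eta$,*

$$\mu^2\le 8\big(r\log81+\log(K^2/\eta)\big)/d,$$

*and $\mathcal E=\mathbb RI$ and $\gamma\ge1-t/\kappa$ hold simultaneously for all $J$ with $\operatorname{range}J_k\subseteq\mathcal U_k$, $\|J_k\|_{\rm op}\le1$ and $JJ^\top\succeq\kappa I$, where $\kappa>t$.*

For nonzero blocks with $\kappa$ of order $K/d$, all three assumptions hold once $d\gg r^2+\log K$ and $K\gg d\log d$. This covers Example 3.1 with random unit vectors $b_k$, near any point where $F=0$. Its lift has open image, so by Theorem 3.5(b) it has no lift of the form $(f,1)$. Hence the normalization in Eq. (1) cannot be omitted.

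**Proposition 3.7 (Sharpness).** *There are representations satisfying Assumptions 3.2 and 3.3 that have no additive lift, in each of these regimes:*

*(a) $\gamma>\mu-\eta$, for any prescribed $\eta>0$;*

*(b) $\mu<3/d$ and $\gamma>\mu/3$, with every $d$ change spaces linearly independent, for any $d\ge2$.*

Part (b) also shows that local directness and low coherence alone do not imply additivity.

**Quantitative stability.** Next we allow concept effects to leave their assigned subspaces. In the following theorem the $\mathcal U_k$ are arbitrary subspaces, and inner products are Euclidean.

**Theorem 3.8 (Stability).**

*(a) Suppose subspaces $\mathcal U_k\supseteq\operatorname{range}J_k(z)$ satisfy Assumptions 3.3 and 3.4 at one point $z$. Put*

$$\lambda^2=\sum_{i,j}\|(I-P_{k(j)})D^2F(Qe_i,e_j)\|^2.\tag{5}$$

*Then some $F^\star$ with an additive lift near $z$ has the same value and Jacobian as $F$ at $z$, and*

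$$\|D^2F(z)-D^2F^\star(z)\|_F\le\lambda\sqrt{6/(\gamma-\mu)}.$$

*(b) Let $\Omega$ be the unit ball, let $\|F\|_{C^p}\le c_p$ for all $p$, and let $\delta>0$. Suppose that everywhere $\|J_k\|_F\ge\delta$, and that the $d$-th singular value of $J$ is at least $\delta$ after any three blocks are deleted. Let subspaces $\mathcal U_k(y)$, depending arbitrarily on $y$, satisfy*

$$\|(I-P_k(F(z)))J_k(z)\|_F\le\varepsilon\qquad\text{for all }z,k.$$

*Suppose Assumption 3.3 and $\gamma\ge\mu+\delta$ hold everywhere for the projected blocks $P_kJ_k$. Then for every $0<\theta<1$, some $F^\star$ with an additive lift satisfies*

$$\sup_{\|z\|<r_0}\|F(z)-F^\star(z)\|\le C\varepsilon^\theta.$$

*The constants $C,r_0>0$ depend only on $\theta$, $\delta$, $(c_p)$ and the dimensions.*

**Rigidity without irreducibility.** When several attention heads are normalized separately, $\mathcal E$ can contain a rescaling for each head. A short additive code still exists.

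**Theorem 3.9 (Reducible representations).** *Suppose that at every point Assumption 3.4 holds, $\dim\mathcal E\le m$, and the concepts can be partitioned into $2m+4$ groups whose Jacobian blocks each span $\mathbb R^d$. Then near every point of a dense open set,*

$$F(z)=\pi\Big(\sum_{k\notin B}C_k(z_k),\ z_B\Big),$$

*where $\pi$ is smooth, the sum lies in $\mathbb R^{d+m}$, and $B$ is a set of at most $2m$ concepts.*

**Identifiability from paired contexts.** The lift gives finite changes a canonical decomposition. For $F$ as in Theorem 3.5(c), put $y=F(z)$, $y'=F(z')$ and $G_k=(C_k(z_k)-C_k(z_k'))/\|u(z)\|$. Then

$$h(y)=s\,h(y')+\sum_kG_k,\qquad s=\|u(z')\|/\|u(z)\|.\tag{6}$$

Let $(z,z')\sim\Pi$. Let $\mathcal S_{\max}$ be the maximal sets among the values that $\{k:z_k\ne z_k'\}$ takes with positive probability, and put $\mathcal V_T(y)=\sum_{k\in T}\mathcal U_k(y)$. We call $(F,\Pi)$ a *pair model* if the conditions of Anonymous (2026) hold in the following form, for all $y$ and all $T,T'\in\mathcal S_{\max}$.

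- *Directness:* the spaces $\mathcal U_k(y)$, $k\in T\cup T'$, are linearly independent.
- *Richness:* the support of $\Pi$ contains all pairs that agree outside $T$, and no finite union of proper subspaces of $\mathcal V_T(y)$ covers $\bigcup_{z\in F^{-1}(y)}\sum_{k\in T}\operatorname{range}J_k(z)$.
- *Intersection:* every singleton is an intersection of members of $\mathcal S_{\max}$.

**Corollary 3.10 (Contribution identifiability).** *Suppose two pair models have the same range $\mathcal Y$ and the same law of $(y,y')$. Then they have equally many concepts, and for one permutation $\sigma$ and one invertible matrix $L$,*

$$\widetilde h=\frac{Lh}{\|Lh\|},\qquad\widetilde{\mathcal W}_{\sigma(k)}=L\mathcal W_k,\qquad\widetilde G_{\sigma(k)}=\frac{LG_k}{\|Lh(y)\|}.$$

*The last identity holds almost surely, and both sides are functions of $(y,y')$.*

**Discussion: Comparison with Prior Work.** Anonymous (2026) and Joshi et al. (2026) begin with an additive representation, whereas Theorem 3.5 derives one. Recent derivations of linearity use a linear readout. Uselis et al. (2026) obtain additivity from compositional generalization of linear probes, which requires $d\ge K$. Zhou & Klindt (2026) assume log-linear labels and obtain linearity when the width reaches the rank of the label model. Wang et al. (2026) derive affine concept fields around a pole, resembling Example 3.1, from composition and linear readability. Here no readout is assumed, and Assumption 3.2 implies that no concept can be decoded from a single activation. Klindt et al. (2025) note the gap between linear identifiability theory and this lower-dimensional regime.

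The closest mathematical antecedent comes from web geometry. Damiano (1983), extending work of Blaschke and Bol, classified quadrilateral webs of curves in general position as pencils of lines or one exceptional cross-ratio web; see Pirio (2022) for the statement and for corrections to other claims of that paper. The projective normal form for one-dimensional change spaces, and the map in Proposition 3.7(b), belong to that literature. Our results allow arbitrary unequal dimensions and concepts that curve inside their change spaces, so no web of foliations is given in advance. They also replace general position by a quantitative condition.

## 4 Discussion

Under the stated conditions, additivity is a consequence of being able to attribute changes at all. Activation-dependent dictionaries then describe the same representations as a fixed dictionary applied after a nonlinear encoder onto a sphere, and Eq. (6) supplies the relation that such an encoder should fit. Whether trained LLMs satisfy the conditions approximately is an empirical question that we leave open.

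# Appendix

## A Related Work

**Deriving additivity.** Separability conditions imply additive forms for scalar utility functions (Gorman, 1968). Streaming algorithms that support arbitrary increments reduce to linear sketches (Li et al., 2014). There the update itself is determined by the current state, whereas we constrain only the subspace containing it. Lachapelle et al. (2023) study identifiability of decoders assumed to be additive.

**Techniques.** Lemma C.1 is a Bochner-type vanishing argument in the spirit of Garland (1973). Lemma C.3 adapts the projective connection of Cartan and Thomas (see Bailey et al., 1994). The intersection argument in Appendix C.7 is that of Anonymous (2026).

## B Limitations

We assume a smooth map on an open set of concept configurations. This excludes discrete concept values and exactly sparse states, although changes may be sparse. Additivity holds after undoing a readout that can be nonlinear. The constant in Theorem 3.8(a) is dimension-free, but those in (b) are not. Corollary 3.10 is a population statement with no algorithmic or finite-sample guarantee. It requires smoothness and superposition, which the additive theorem of Anonymous (2026) does not.

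## C Proofs

### C.1 Notation and Formal Setup

Indices $i,j,l$ label coordinates of $\mathbb R^n$, and $i\sim j$ means $k(i)=k(j)$. Write $F_i=\partial_iF$, $F_{ij}=\partial_i\partial_jF$, $H=D^2F$ and $N=\ker J$. Matrices and bilinear maps carry Frobenius norms. For a bilinear map $X$, let $X^\top(v,w)=X(w,v)$. Let $e_0=(0,1)\in\mathbb R^d\times\mathbb R$.

Let $N_k$ and $N_{k,k'}$ consist of the vectors in $N$ whose indicated blocks vanish. Under Assumption 3.2, any three blocks of a vector in $N$ can be prescribed freely. Hence, for distinct $k,k',k''$,

$$N=N_{k'}+N_{k''},\qquad N_k=N_{k,k'}+N_{k,k''}.\tag{7}$$

### C.2 Lemmas

**Lemma C.1 (Interaction bound).** *Let $J$ have rank $d$, and let subspaces $\mathcal U_k\supseteq\operatorname{range}J_k$ satisfy $\gamma>\mu$. Let $H$ be symmetric bilinear, with $\lambda$ as in Eq. (5). Then $\|H-H^\star\|^2\le6\lambda^2/(\gamma-\mu)$ for some*

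$$H^\star(v,w)=S(Jv,Jw)+\alpha(v)Jw+\alpha(w)Jv+\Gamma(v,w).$$

*Here $S$ and $\Gamma$ are symmetric bilinear, $\Gamma(e_i,e_j)=0$ for $i\not\sim j$, and $\alpha:\mathbb R^n\to\mathcal E$ is linear with $\alpha\circ Q=\alpha$.*

*Proof. Step 1: dual form of the gap.* Call a $d\times n$ matrix $Z$ admissible if $Ze_j\in\mathcal U_{k(j)}$ for all $j$. Suppose $Z$ is admissible and orthogonal to $\mathcal EJ$. Write $Z(I-Q)=MJ$. Then $MJ$ is also orthogonal to $\mathcal EJ$. By Eq. (4), its projection onto the admissible matrices has norm at most $\sqrt{1-\gamma}\,\|MJ\|$. Therefore

$$\|MJ\|^2=\langle Z,MJ\rangle\le\sqrt{1-\gamma}\,\|Z\|\,\|MJ\|,$$

which gives $\|ZQ\|^2=\|Z\|^2-\|MJ\|^2\ge\gamma\|Z\|^2$.

*Step 2: removing the permitted terms.* Let $\mathcal T$ be the space of bilinear maps $X$ such that $X(Qv,w)=X(v,w)$ and every $X(v,\cdot)$ is admissible. Let $\mathcal T_0\subseteq\mathcal T$ consist of the maps $\alpha(v)Jw+\Gamma(Qv,w)$, with $\alpha,\Gamma$ as in the statement and $\Gamma(e_i,e_j)\in\mathcal U_{k(j)}$. Decompose orthogonally

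$$H(Q\cdot,\cdot)=X_0+X+Y,\qquad X_0\in\mathcal T_0,\quad X\in\mathcal T\cap\mathcal T_0^\perp,\quad Y\perp\mathcal T.$$

Then $\|Y\|=\lambda$. Put $X_{ij}=X(e_i,e_j)\in\mathcal U_{k(j)}$. Orthogonality to the $\alpha$ terms gives $X(v,\cdot)\perp\mathcal EJ$ for every $v$. Since $\langle X,\Gamma(Q\cdot,\cdot)\rangle=\langle X,\Gamma\rangle$, orthogonality to the $\Gamma$ terms gives $X_{ij}=-X_{ji}$ for $i\sim j$.

*Step 3: two estimates.* Put $W=X(\cdot,Q\cdot)$. Step 1 gives $\|W\|^2\ge\gamma\|X\|^2$. Applying $Q$ to the first argument and applying it to the second are commuting orthogonal projections. The first fixes $X$ and the second fixes $X^\top$. Hence

$$\langle W,W^\top\rangle=\langle X,X^\top\rangle=-\sum_{i\sim j}\|X_{ij}\|^2+\sum_{i\not\sim j}\langle X_{ij},X_{ji}\rangle\le\mu\|X\|^2.$$

It follows that $\|W-W^\top\|^2\ge2(\gamma-\mu)\|X\|^2$. On the other hand, $H(Q\cdot,Q\cdot)$ and $X_0(\cdot,Q\cdot)=\Gamma(Q\cdot,Q\cdot)$ are symmetric. So $W+Y(\cdot,Q\cdot)$ is symmetric, and $\|W-W^\top\|\le2\lambda$. Thus $\|X\|^2\le2\lambda^2/(\gamma-\mu)$.

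*Step 4: the readout term.* Take $\alpha,\Gamma$ representing $X_0$ and put

$$H'(v,w)=H(v,w)-\alpha(v)Jw-\alpha(w)Jv-\Gamma(v,w).$$

This map is symmetric, and $H'(Q\cdot,\cdot)=X+Y$. Define $S(Jv,Jw)=H'((I-Q)v,(I-Q)w)$. Then $H-H^\star$ is the orthogonal sum of $H'(Q\cdot,\cdot)$ and $H'((I-Q)\cdot,Q\cdot)$. By symmetry, its squared norm is at most $2(\|X\|^2+\lambda^2)\le6\lambda^2/(\gamma-\mu)$. ∎

**Lemma C.2 (Structure equations).** *Under Assumption 3.4, at every point there are a symmetric bilinear $S$ and elements $\alpha_i\in\mathcal E$ with*

$$F_{ij}=S(F_i,F_j)+\alpha_iF_j+\alpha_jF_i\qquad(i\not\sim j).\tag{8}$$

*If Assumptions 3.2 and 3.3 also hold, the $\alpha_i$ are scalars and $(S,\alpha)$ can be chosen smooth on $\Omega$.*

*For any smooth solution, put $A_i=S(F_i,\cdot)+\alpha_i$ and $\alpha(v)=\sum_lv^l\alpha_l$. If $i\not\sim j$ and a constant vector $v$ lies in $N_{k(i),k(j)}$ at some point, then at that point*

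$$\big(\partial_i\alpha(v)-A_i\alpha(v)\big)F_j=\big(\partial_j\alpha(v)-A_j\alpha(v)\big)F_i.\tag{9}$$

*Proof.* Eq. (3) gives $\lambda=0$, so Lemma C.1 yields Eq. (8). This conclusion does not involve the inner products, and from now on we use Euclidean ones.

Suppose Assumptions 3.2 and 3.3 hold, and regard $\alpha$ as a row vector. The part $\alpha(I-Q)$ factors through $J$ and can be absorbed into $S$, so we may require $\alpha=\alpha Q$. The linear map

$$\Lambda_J(S,\alpha)=\Big(\big(S(F_i,F_j)+\alpha_iF_j+\alpha_jF_i\big)_{i\not\sim j},\ \alpha(I-Q)\Big)$$

is injective. Indeed, suppose it vanishes. Contracting the index $j$ with $v\in N_{k(i)}$ gives $\alpha(v)F_i=0$. So $\alpha$ vanishes on every $N_k$, and $\alpha=0$ by Eq. (7). Since the $F_j$ with $j\not\sim i$ span $\mathbb R^d$, we then get $S=0$. The normalized solution is therefore unique, and the least-squares formula shows that it is smooth.

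For Eq. (9), let $x=Jv$ and $a=\alpha(v)$. Eq. (8) gives $\partial_ix=A_ix+aF_i$ and $\partial_jx=A_jx+aF_j$ everywhere. At a point where $x=0$,

$$\partial_j\partial_ix=A_iaF_j+(\partial_ja)F_i+aF_{ij}.$$

Symmetry in $i,j$ proves the claim. ∎

**Lemma C.3 (Flat connection).** *Under Assumptions 3.2–3.4, put $\hat F_l=(F_l,\alpha_l)\in\mathbb R^{d+1}$. There are smooth matrices $\Theta_i$ such that the operators $\nabla_i=\partial_i-\Theta_i$ commute and*

$$\nabla_ie_0=-\hat F_i,\qquad\nabla_i\hat F_l=0\quad(l\not\sim i).\tag{10}$$

*Proof. Step 1: construction.* Let $\rho_i=\partial_i\alpha-\alpha_i\alpha$. Since $A_iF_j-A_jF_i=\alpha_iF_j-\alpha_jF_i$, Eq. (9) becomes

$$\rho_i(v)F_j=\rho_j(v)F_i\qquad(v\in N_{k(i),k(j)}).\tag{11}$$

The two sides lie in change spaces with trivial intersection, so both vanish. Every concept has a nonzero column, so $\rho_i$ vanishes on $N_{k(i),k'}$ for all $k'\ne k(i)$. By Eq. (7) it vanishes on $N_{k(i)}$. Hence there is a unique row vector $\beta_i$ with $\rho_i(e_l)=\beta_iF_l$ for all $l\not\sim i$. It is smooth by the least-squares formula. Eq. (10) now holds for

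$$\Theta_i=\begin{pmatrix}A_i&F_i\\ \beta_i&\alpha_i\end{pmatrix}.$$

*Step 2: different concepts.* The commutator $R_{ij}=[\nabla_i,\nabla_j]$ is multiplication by a matrix. It kills every $\hat F_l$ with $l\not\sim i$ and $l\not\sim j$. These vectors and $e_0$ span $\mathbb R^{d+1}$, so it suffices to show that

$$R_{ij}e_0=\nabla_j\hat F_i-\nabla_i\hat F_j$$

vanishes. For $i\not\sim j$ this follows from Eq. (10).

*Step 3: the same concept.* Let $i\sim j$. The $\mathbb R^d$ component of $\nabla_i\hat F_j$ is

$$F_{ij}-S(F_i,F_j)-\alpha_iF_j-\alpha_jF_i,$$

which is symmetric in $i,j$. So $R_{ij}e_0=ce_0$ for a smooth function $c$. For $l\not\sim i$, Step 2 shows that $\nabla_l$ commutes with $R_{ij}$. Therefore

$$0=-R_{ij}\hat F_l=R_{ij}\nabla_le_0=\nabla_l(ce_0)=(\partial_lc)e_0-c\hat F_l.$$

Thus $cF_l=0$ for all $l\not\sim i$, and $c=0$. ∎

**Lemma C.4 (Necessity and uniqueness).** *If $F$ has an additive lift, then at every point there is a linear form $\alpha$ with*

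$$H(v,e_i)=\alpha(v)F_i\qquad\text{for all }i\text{ and all }v\in N_{k(i)}.\tag{12}$$

*Under Assumption 3.2, any two additive lifts differ by an invertible linear map.*

*Proof.* Let $u$ be a lift. The matrix $[Du,u]$ has rank $d+1$, and $[J,0]$ vanishes on its kernel. So there is a unique smooth matrix $\Phi_0$ with $\Phi_0Du=J$ and $\Phi_0u=0$. Choose a smooth row vector $\psi$ with $\psi u=-1$. By adding a combination of the rows of $\Phi_0$, arrange that $\alpha=\psi Du$ satisfies $\alpha=\alpha Q$.

Stacking $\Phi_0$ over $\psi$ gives an invertible matrix $\Phi$ with $\Phi u=-e_0$ and $\Phi\,\partial_lu=(F_l,\alpha_l)=:\hat F_l$. Differentiating these identities and using additivity gives Eq. (10) for $\Theta_i=(\partial_i\Phi)\Phi^{-1}$. For $v\in N_{k(i)}$,

$$\sum_lv^l\partial_i\hat F_l=\Theta_i\big(\alpha(v)e_0\big)=\alpha(v)\hat F_i.$$

Its $\mathbb R^d$ component is Eq. (12).

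Under Assumption 3.2, Eqs. (7) and (12) show that $F$ determines $\alpha$. Eq. (10) then determines each $\Theta_i$ on a spanning set. For a second lift $\widetilde u$, the matrix $L=\widetilde\Phi^{-1}\Phi$ is therefore constant, and $\widetilde u=Lu$. ∎

### C.3 Proof of Attribution Rigidity

*Proof of Theorem 3.5. Step 1: the lift.* The connection of Lemma C.3 is flat and $\Omega$ is simply connected. Hence there is a smooth invertible matrix $\Phi$ on $\Omega$ with $\partial_i\Phi=\Theta_i\Phi$. It satisfies $\partial_i(\Phi^{-1}w)=\Phi^{-1}\nabla_iw$ for every smooth $w$. Set $u=-\Phi^{-1}e_0$, which is nowhere zero. By Eq. (10),

$$\partial_iu=\Phi^{-1}\hat F_i,\qquad\partial_j\partial_iu=0\quad(i\not\sim j).$$

By convexity, $\partial_iu$ depends only on $z_{k(i)}$. Integrating over the convex projection of $\Omega$ to each block gives $u=b+\sum_kC_k(z_k)$. Moreover, $Du\,v=\Phi^{-1}(Jv,\alpha(v))$ lies in $\mathbb Ru$ exactly when $Jv=0$. So $u$ is an additive lift.

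If the level sets are connected, $\bar u$ is constant on each of them. It then factors smoothly through the submersion $F$, and the factor $h$ has rank $d$. This proves (a), and Lemma C.4 proves (b).

*Step 2: fixed subspaces.* Put $r_k=\dim\mathcal U_k(y)$. Let $\mathcal W_k(y)$ be the span of the ranges of $DC_k(z_k)$ over $z\in F^{-1}(y)$. The chain rule gives $\mathcal U_k(y)=\Psi(y)\mathcal W_k(y)$, and $\ker\Psi(y)=\mathbb Rh(y)$. So $\dim\mathcal W_k(y)$ equals $r_k+1$ if $h(y)\in\mathcal W_k(y)$, and $r_k$ otherwise.

By Assumption 3.2, $z\mapsto(z_k,F(z))$ is a submersion and hence open. A value of $z_k$ occurring over $y$ therefore occurs over all nearby $y'$. Finitely many such values suffice to span $\mathcal W_k(y)$, so $\mathcal W_k(y)\subseteq\mathcal W_k(y')$ for $y'$ near $y$.

Suppose $h(y)\in\mathcal W_k(y)$. Comparing dimensions gives $h(y')\in\mathcal W_k(y')=\mathcal W_k(y)$ for all nearby $y'$. Since $h$ is open, this forces $\mathcal W_k(y)=\mathbb R^{d+1}$ and $\mathcal U_k(y)=\mathbb R^d$, contradicting $\mu<1$. Hence $\dim\mathcal W_k(y)=r_k$ everywhere. The space $\mathcal W_k(y)$ is then locally constant, and so constant on the connected set $\mathcal Y$. This proves (c). ∎

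### C.4 Scope and Sharpness

*Proof of Proposition 3.6.* A uniform unit vector $q$ and a fixed unit vector $a$ satisfy $\Pr(|\langle q,a\rangle|>s)\le2e^{-ds^2/2}$. Fix a $1/4$-net of the unit sphere of $\mathbb R^r$ of size at most $9^r$, and carry it to each subspace by a uniform orthonormal frame. Then $\mu$ is at most twice the largest absolute inner product between net points from different subspaces. Hence $\Pr(\mu>2s)\le K^281^re^{-ds^2/2}$, which gives the first bound with probability at least $1-\eta$.

Let $M$ be traceless and let $(q,q')$ be a uniform orthonormal pair. Then

$$\mathbb E(q^\top Mq)^2\le\frac{2\|M\|^2}{d(d+2)},\qquad\mathbb E(q^\top Mq')^2\le\frac{\|M\|^2}{d(d-1)}.$$

So $\mathbb E\|P_kMP_k\|^2\le2r^2\|M\|^2/d^2$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in this form: for independent positive semidefinite matrices of size $p$ and operator norm at most one, the sum has operator norm at least $t$ with probability at most $p2^{-t}$, provided $t$ is at least $2e$ times the operator norm of the expected sum. Apply it to the quadratic forms $\|P_kMP_k\|^2$ on traceless matrices. With probability at least $1-\eta$,

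$$\sum_k\|P_kMP_k\|^2\le t\|M\|^2\qquad\text{whenever }\operatorname{tr}M=0.\tag{13}$$

For such $M$,

$$\operatorname{leak}(M)\ge\|MJ\|^2-t\|M\|^2\ge(1-t/\kappa)\|MJ\|^2.$$

Adding a multiple of $I$ does not change the leak, so the remaining claims follow. ∎

*Proof of Proposition 3.7(a).* Take independent uniform unit vectors $b_2,\dots,b_K$ and set $b_1=b_2$. Near the origin let

$$F(z)=\sum_kz_kb_k+z_1z_2b_1.$$

Then $\mathcal U_k=\mathbb Rb_k$ and $\mu=1$. Repeating one line adds at most $1$ to $t$ in Eq. (13). For fixed $d$ and $K\to\infty$, the law of large numbers allows $\kappa=K/(2d)$ at the origin. Taking $d$ and then $K$ large, we obtain Assumptions 3.2 and 3.3 and $\gamma>1-\eta$ there, and by continuity nearby.

At the origin choose $v\in N$ with $v_1=v_3=0$ and $v_2=1$. Eq. (12) requires $\alpha(v)=1$ for $i=1$ and $\alpha(v)=0$ for $i=3$. So no lift exists. ∎

*Proof of Proposition 3.7(b).* Let $z_1,\dots,z_K$ be the angles of $K=d+3$ points on a circle, close to equal spacing. Move the first three points to fixed positions by a Möbius transformation of the circle, and let $F(z)$ list the new angles of the others.

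The level sets are pieces of Möbius orbits. The group acts on each point separately, so along an orbit each $F_k$ changes only by a scalar. Thus $\mathcal U_k=\mathbb RF_k$. The space $N$ consists of the vectors $(\xi(z_k))_k$ with $\xi\in\operatorname{span}(1,\cos,\sin)$. A nonzero $\xi$ has at most two zeros, so any $d$ columns of $J$ are independent.

At equal spacing, $Q_{kl}=(1+2\cos(z_k-z_l))/K$. Choose coordinates on $\mathbb R^d$ with $J^\top J=I-Q$. Then $\|F_k\|^2=d/K$, $\mu<3/d$, and

$$\operatorname{leak}(M)=\|M\|^2-\frac Kd\sum_k\langle M,F_kF_k^\top\rangle^2.$$

The subtracted form has the same nonzero eigenvalues as its Gram matrix

$$\tfrac Kd\big((1-6/K)I+Q\circ Q\big),$$

where $\circ$ is the entrywise product. The circulant $Q\circ Q$ has eigenvalues $3/K$, $2/K$ and $1/K$ at frequencies $0$, $\pm1$ and $\pm2$, and zero elsewhere. The top two eigenvalues of the Gram matrix are therefore $1$ and $1-1/d$. Hence $\mathcal E=\mathbb RI$ and $\gamma=1/d>\mu/3$. The strict inequalities persist nearby.

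Differentiating $\sum_k\xi(z_k)F_k=0$ gives $H(v,e_i)=-\xi'(z_i)F_i$ for $v=(\xi(z_k))_k$. Choose $\xi\ne0$ vanishing at $z_1$ and $z_2$. Its derivatives at these points have opposite signs, contradicting Eq. (12). ∎

### C.5 Quantitative Stability

*Proof of Theorem 3.8(a).* Take $S,\alpha,\Gamma$ from Lemma C.1 and set

$$w(x)=\frac{Jx+\frac12\Gamma(x,x)}{1-\alpha(x)},\qquad F^\star(z+x)=F(z)+w+\tfrac12S(w,w).$$

At $x=0$ this map has Jacobian $J$ and Hessian $H^\star$. The numerator and denominator of $w$ together form an additive lift. ∎

*Proof of Theorem 3.8(b).* We may assume that $\varepsilon$ is small, since otherwise the affine approximation of $F$ suffices. Work on the ball of radius $1/2$.

Call a function *bounded* if each of its $C^p$ norms is bounded in terms of $\delta$, $(c_p)$ and the dimensions. Write $f\approx0$ if $f$ is bounded and $\sup\|f\|=O(\varepsilon^\theta)$ for every $\theta<1$. On a ball or an interval, the standard interpolation inequality

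$$\|f\|_{C^1}\le C(p)\,\|f\|_{C^0}^{1-1/p}\|f\|_{C^p}^{1/p}$$

shows that this property is preserved by differentiation. It is also preserved by sums and by multiplication with bounded functions.

*Step 1: structure equations.* For a unit vector $v\in N(z)$, the curve $\dot z=Q(z)v$ stays in a level set and has bounded derivatives for time $1/4$ in each direction. Along it $P_k$ is constant and $(I-P_k)J_k\approx0$. Differentiation shows that $\lambda=O(\varepsilon^\theta)$ in Eq. (5).

The matrix $J'$ with blocks $P_kJ_k$ differs from $J$ by $O(\varepsilon)$, and the same holds for their kernel projectors. Lemma C.1 applied to $J'$ gives $(S,\alpha)$ such that $\Lambda_{J'}(S,\alpha)$ is within $O(\varepsilon^\theta)$ of $((F_{ij})_{i\not\sim j},0)$. The permitted matrices $J$ form a compact set on which $\Lambda_J$ is injective, so its least singular value is bounded below. Since $\Lambda_{J'}-\Lambda_J=O(\varepsilon)$, the pair $(S,\alpha)$ has bounded size, and the same residual bound holds for $\Lambda_J$. Replace $(S,\alpha)$ by the least-squares solution for $\Lambda_J$. It is a bounded function of $z$, and Eq. (8) holds with $\approx$.

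*Step 2: curvature.* The derivation of Eq. (11) now gives that identity up to $O(\varepsilon^\theta)\|v\|$. Each concept has a column of norm at least $\delta/\sqrt n$. Columns from different concepts are within $\varepsilon$ of subspaces whose coherence is at most $1-\delta$. Hence $\rho_i(v)=O(\varepsilon^\theta)\|v\|$ on every $N_{k(i),k'}$. The splittings in Eq. (7) can be chosen with bounded norm, so the estimate extends to $N_{k(i)}$.

Define $\beta_i$ by least squares and $\Theta_i$ as before. Then $\Theta_i$ is bounded, $\nabla_ie_0=-\hat F_i$, and $\nabla_i\hat F_l\approx0$ for $l\not\sim i$. The spanning sets in Lemma C.3 have bounded right inverses, so $R_{ij}\approx0$ for $i\not\sim j$. For $i\sim j$ we still have $R_{ij}e_0=ce_0$. For $l\not\sim i$,

$$[\nabla_l,R_{ij}]=[R_{li},\nabla_j]+[\nabla_i,R_{lj}]\approx0.$$

Step 3 of Lemma C.3 then gives $cF_l\approx0$, so $c\approx0$. Thus every $R_{ij}\approx0$.

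*Step 3: an additive approximation.* Define $\Phi$ by $\Phi(0)=I$ and

$$\frac d{dt}\Phi(tz)=\sum_iz^i\Theta_i(tz)\Phi(tz).$$

Both $\Phi$ and its inverse are bounded. Put $\omega_i=\Phi^{-1}(\partial_i\Phi-\Theta_i\Phi)$. Then $\sum_iz^i\omega_i=0$ and

$$\Phi^{-1}R_{ij}\Phi=\partial_i\omega_j-\partial_j\omega_i+[\omega_i,\omega_j].$$

Contracting with $z^i$ and integrating along rays gives

$$\omega_j(z)=\int_0^1\sum_itz^i(\Phi^{-1}R_{ij}\Phi)(tz)\,dt\approx0.$$

We have $\partial_i(\Phi^{-1}w)=\Phi^{-1}\nabla_iw-\omega_i\Phi^{-1}w$. So $u=-\Phi^{-1}e_0$ satisfies $\partial_iu\approx\Phi^{-1}\hat F_i$, and $\partial_j\partial_iu\approx0$ for $i\not\sim j$. Consequently $u\approx u^\star$, where

$$u^\star(z)=u(0)+\sum_k\big(u(0,\dots,z_k,\dots,0)-u(0)\big).$$

*Step 4: the readout.* Since $u^\star(0)=-e_0$, the normalization $\bar u^\star$ is bounded on a ball of fixed radius. There $D\bar u^\star Q\approx0$. Also $D\bar u^\star(0)v=(J(0)v,0)$, because $\omega_i(0)=0$.

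By the inverse function theorem, $z\mapsto(F(z),Q(0)z)$ maps a neighborhood of $0$ onto a product of balls of fixed radius, with bounded inverse. Let $\zeta(y)$ be the point with coordinates $(y,0)$, and put $h=\bar u^\star\circ\zeta$. Integrating along level sets in this chart gives $\bar u^\star\approx h\circ F$. The differential of $h$ at $F(0)$ is an isometry, so $h$ has a bounded inverse $g$ on a neighborhood of fixed size. On a smaller ball, $F^\star=g\circ\bar u^\star$ satisfies $F^\star\approx F$. ∎

### C.6 Reducible Representations

*Proof of Theorem 3.9.* It suffices to obtain the conclusion on some box inside any given open set, so we may shrink the domain repeatedly. The spaces $\mathcal U_k$ remain those defined on $\Omega$.

*Step 1: constant ranks.* The space $\mathcal U_k(y_0)$ is spanned by the values of finitely many smooth fields $F_j\circ\zeta$, where each $\zeta$ is a local section of $F$. So its dimension is lower semicontinuous, and $\mathcal U_k$ is smooth wherever that dimension is locally constant. After shrinking, all $\mathcal U_k$ and $\mathcal E$ are smooth of constant dimension, and one partition into groups works throughout.

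Shrinking again makes the solvable linear system (8) of constant rank, so it has a smooth solution with $\alpha_i\in\mathcal E$. Let $\hat J$ have columns $\hat F_l=(F_l,\alpha_l)\in\mathbb R^d\oplus\mathcal E$. Its rank is at most $d+m$. We may assume that every set of its columns has constant rank.

*Step 2: relations persist.* We claim that, at each point,

$$\hat Jv=0\ \text{ and }\ v_{k(i)}=0\quad\Longrightarrow\quad(\partial_i\hat J)v=0.\tag{14}$$

The $\mathbb R^d$ component is $A_iJv+\alpha(v)F_i=0$. For the other component, suppose first that $v$ also vanishes on a group not containing $k(i)$. For each coordinate $j$ in that group, Eq. (9) gives $\partial_i\alpha(v)F_j=\partial_j\alpha(v)F_i$. The section $\alpha(v)$ of $\mathcal E$ vanishes at the point, so its derivatives there lie in $\mathcal E$. The two sides thus lie in different change spaces and vanish. The $F_j$ in the group span $\mathbb R^d$, so $\partial_i\alpha(v)=0$.

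For general $v$, delete block $k(i)$ from $\hat J$. Arrange the $2m+3$ untouched groups into $m+1$ pairs and one spare group. Deleting some pair must preserve the rank. Otherwise the row space would contain $m+1$ nonzero vectors with disjoint supports, all vanishing on the spare group. Its restriction to the spare group has dimension at least $d$, so its dimension would exceed $d+m$.

For such a pair, the blocks of a kernel vector can be prescribed freely on both groups. Hence $v$ is a sum of two vectors in $\ker\hat J$, each vanishing on $k(i)$ and on one of the two groups. This proves Eq. (14).

*Step 3: exceptional concepts.* Starting from the full matrix $\hat J$, repeatedly delete one or two concepts whenever this lowers the rank. After $m+1$ rounds the rank would be below $d$ while some group remained intact, which is impossible. So the process stops with a deleted set $B$ of size at most $2m$. The remaining columns span a smooth vector bundle of rank at most $d+m$. They still span it after any two further concepts are deleted.

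*Step 4: integration.* On this bundle define

$$\nabla_i\sum_lc^l\hat F_l=\sum_l(\partial_ic^l)\hat F_l,$$

where $l$ ranges over coordinates outside $B$ and outside concept $k(i)$. This is well defined by Eq. (14). The operators $\nabla_i$ and $\nabla_j$ commute, because every section has an expansion avoiding both concepts. By Eq. (8), the $\mathbb R^d$ component of $\nabla_i(x,a)$ is $\partial_ix-A_ix-aF_i$.

For $i,j$ outside $B$, put $\tau=\nabla_i\hat F_j-\nabla_j\hat F_i$. It vanishes if $i\not\sim j$. If $i\sim j$, its $\mathbb R^d$ component vanishes by symmetry of $S$, so $\tau=(0,a)$. For every $l\not\sim i$, commutation gives $\nabla_l\tau=0$ and hence $aF_l=0$. Thus $\tau=0$.

In a parallel frame, the coordinates of $\hat F_l$ therefore depend only on $z_{k(l)}$ and form a closed one-form. They equal $\partial_lu$ for a submersion $u=\sum_{k\notin B}C_k(z_k)$. The map $(u,z_B)$ is a submersion whose differential has kernel inside $\ker J$. So $F$ factors through it locally. ∎

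### C.7 Proof of Contribution Identifiability

*Proof of Corollary 3.10. Step 1: combined spaces.* By Eq. (6) for the second model, almost surely there is $R\in\widetilde{\mathcal S}_{\max}$ with

$$\widetilde h(y')\in\mathbb R\widetilde h(y)+\sum_{k\in R}\widetilde{\mathcal W}_k.$$

Directness and Theorem 3.5(c) show that the sum on the right is direct. The condition is therefore closed in $\mathcal Y^2$, and it holds for every pair in the support of $\Pi$.

Take $z'=z+tv$ with $v$ supported on $T\in\mathcal S_{\max}$. Let $t\to0$ along a sequence with a common $R$, and apply $\widetilde\Psi(y)$ to the difference quotients. This gives $J(z)v\in\widetilde{\mathcal V}_R(y)$. By richness, $\mathcal V_T(y)$ is contained in a single $\widetilde{\mathcal V}_R(y)$. By symmetry, that space is contained in some $\mathcal V_{T'}(y)$. Directness and maximality force $T=T'$, so the two families of combined spaces coincide.

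*Step 2: individual spaces.* Directness gives $\bigcap_T\mathcal V_T=\mathcal V_{\bigcap T}$ for every nonempty family of maximal supports. By the intersection condition, the $\mathcal U_k(y)$ are exactly the minimal nonzero intersections. They are distinct, so they match the $\widetilde{\mathcal U}_k(y)$ under a unique permutation. This permutation is constant because the spaces are continuous and $\mathcal Y$ is connected. Relabel so that it is the identity. The maximal supports then agree, since $T=\{k:\mathcal U_k\subseteq\mathcal V_T\}$.

*Step 3: the encoder.* Put $p=\widetilde h\circ F$. By Step 2, $\partial_ip=w_i+a_ip$ with unique smooth $w_i\in\widetilde{\mathcal W}_{k(i)}$ and $a_i\in\mathbb R$. Theorem 3.5(c) and $\widetilde\mu<1$ show that distinct $\widetilde{\mathcal W}_k$ intersect trivially and that $p$ lies outside the sum of any two.

Reducing $\partial_i\partial_jp=\partial_j\partial_ip$ modulo $\widetilde{\mathcal W}_{k(i)}+\widetilde{\mathcal W}_{k(j)}$ gives $\partial_ia_j=\partial_ja_i$. So $a_i=\partial_i\phi$ for a function $\phi$ on $\Omega$. The map $q=e^{-\phi}p$ has $\partial_iq\in\widetilde{\mathcal W}_{k(i)}$, which forces $\partial_i\partial_jq=0$ for $i\not\sim j$. Hence $q$ is an additive lift of $F$, and $q=Lu$ by Theorem 3.5(b). This gives the first identity and $L\mathcal W_k\subseteq\widetilde{\mathcal W}_k$. The dimensions agree, so the second identity follows.

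*Step 4: contributions.* For $T,T'\in\mathcal S_{\max}$, the sum $\mathbb Rh(y')+\sum_{k\in T\cup T'}\mathcal W_k$ is direct. So Eq. (6) has at most one solution $(s,G_1,\dots,G_K)$ with $G_k\in\mathcal W_k$ and with support inside a maximal support. Applying $\|Lh(y)\|L^{-1}$ to Eq. (6) for the second model produces such a solution. This proves the third identity. ∎
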